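# The Arbitrarily Varying Primitive Relay Channel with a Finite Relay Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits, in total, a relay must send in order to make reliable communication possible against a jammer. The relay sends one of $K$ indices per block, where $K$ does not grow with the blocklength. Codes are deterministic and the error criterion is average error.

The first model is the Gaussian channel with sender frequency division, with input power $\Omega$ and jamming power $\Lambda>\Omega$, where the jammer reaches the relay with gain $a$. If $a=0$, the capacity is zero for every $K$. If $a\neq0$, it is zero for $K\Omega<(1+a^2)\Lambda$ and positive for $K\Omega>(1+a^2)\Lambda$. In the last case, the gap to the random code capacity is $\Theta(1/K)$, and we find the capacity in closed form when the relay's noise is below an explicit level.

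The second model is discrete. We assume that the direct link has positive random code capacity, that its output distribution determines the state distribution given the input, and that the relay's observation has full conditional support. Single-letter conditions then decide whether error $\varepsilon$ requires $O(1)$ relay bits, requires $\Theta(\log(1/\varepsilon))$ bits, or is out of reach for small $\varepsilon$. In the first case, one bit suffices if the direct link has a unique symmetrizer.

## I. Introduction

In a primitive relay channel [3], the relay observes a whole block and describes it to the receiver over a noiseless link. Pereg and Steinberg [1], [2] studied this channel in the presence of a jammer. One of their models is the Gaussian channel with sender frequency division (SFD), due to El Gamal and Zahedi [4]. We write it with one additional parameter:

$$\mathbf Y_1=\mathbf X''+a\mathbf S+\mathbf Z,\qquad \mathbf Y=\mathbf X'+\mathbf S. \tag{1}$$

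The sender divides power $\Omega$ between two bands, and $\mathbf Z$ is i.i.d. $\mathcal N(0,\sigma^2)$. The state $\mathbf S$ has power at most $\Lambda$. It is chosen by a jammer who knows the code, but neither the message nor the noise. The gain $a$ measures the leakage of the jamming signal into the relay's band. The model of [1] is $a=0$.

Without a relay, (1) is a Gaussian arbitrarily varying channel (AVC). Write

$$C(P)=\tfrac12\log(1+P/\Lambda).$$

The random code capacity is $C(\Omega)$ [5]. Deterministic codes achieve it if $\Omega>\Lambda$, and achieve no positive rate otherwise, because the jammer can transmit a counterfeit codeword [6]. For discrete AVCs, the corresponding obstruction is symmetrizability [7].

It is shown in [1] that a relay link of any rate $C_1>0$ can remove this obstruction. Following Ahlswede [8], the relay forwards the index of one code from a collection of polynomial size. Wiese and Boche [9] use conferencing between encoders in a similar way. In both works the number of bits grows with the blocklength. This leaves open what happens between $C_1=0$ and $C_1>0$: *can a fixed number of bits do the job, and if so, how many?*

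A constant number of bits is known to affect the capacity of certain other networks [10], [11]. For the present question, the closest results concern list decoding. An index with $K$ values is no more useful than a list of size $K$, and list capacities are known for discrete AVCs [12], [13] and Gaussian AVCs [14]. These results give only necessary conditions, such as $K\Omega\ge\Lambda$. The usual way to resolve a list is by hashing (see, e.g., [15]). It leaves an error of order $1/K$, so it does not give reliability with fixed $K$.

In this work, we show that the answer depends on whether the relay hears the jammer. A relay that hears only the sender can do no more than color the messages, and a random counterfeit has the same color as the true message with probability at least $1/K$. A relay that hears both can report which of the two comes first in a fixed order. The jammer can respond by planting decoys at the relay, but each decoy costs energy. For (1), this tradeoff gives the threshold $K\Omega=(1+a^2)\Lambda$ and, when the relay is not too noisy, a closed-form capacity.

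We then turn to discrete channels. Under the assumptions listed in the abstract, a fixed number of bits suffices exactly when, under every symmetrizing attack, the relay hears both parties and can tell them apart. For the binary example in [1], which lies outside the full-support class but is covered by our direct part, one bit per block raises the capacity from $0$ to $1/2$ bit per channel use.

## II. Definitions

### A. Notation

Vectors are in boldface, $[1:N]=\{1,\dots,N\}$, and $[t]_+=\max\{t,0\}$. Logarithms are to base 2. The set of pmfs on $\mathcal S$ is $\mathcal P(\mathcal S)$. We treat $M=2^{nR}$ as an integer, and assume $\Omega,\Lambda,\sigma^2>0$.

### B. Coding

A $(2^{nR},n,K)$ code for (1) consists of:

- an encoder $m\mapsto(\mathbf f'(m),\mathbf f''(m))$ on $[1:M]$, with $\|\mathbf f'(m)\|^2+\|\mathbf f''(m)\|^2\le n\Omega$;
- a relay function $f_1:\mathbb R^n\to[1:K]$;
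- a decoder $g(\mathbf y,f_1(\mathbf y_1))$.

A state $\mathbf s$ is *admissible* if $\|\mathbf s\|^2\le n\Lambda$. The code has error at most $\varepsilon$ if, for every admissible state, the probability of error for a uniform message is at most $\varepsilon$.

For fixed $K$, a rate $R$ is achievable if codes with error at most $\varepsilon$ exist for every $\varepsilon>0$ and all sufficiently large $n$. The capacity $\mathbb C(K)$ is the supremum of the achievable rates. Thus $K=1$ means no relay, and $K=2$ means one bit per block.

## III. Main Results

Fano's inequality with Gaussian jamming gives $\mathbb C(K)\le C(\Omega)$. If $\Omega>\Lambda$, equality holds already for $K=1$ [6]. We therefore assume $\Lambda\ge\Omega$. For $K>1+a^2$, define

$$P_K=\Omega-\frac{a^2(\Lambda-\Omega)}{K-1-a^2}. \tag{2}$$

**Theorem 1.** Let $\Lambda\ge\Omega$.

1. If $a=0$, then $\mathbb C(K)=0$ for every $K$.
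2. If $a\ne0$, $\Lambda>\Omega$ and $K\Omega<(1+a^2)\Lambda$, then $\mathbb C(K)=0$.
3. If $a\ne0$ and $K\Omega>(1+a^2)\Lambda$, then $P_K>\Lambda/K$ and

$$\max\left\{\frac12\log\Big(1+\frac{P_K}{\Lambda+[\sigma^2/a^2-P_K]_+}\Big),\ C\Big(\Omega-\frac{(1+a^2)\Lambda}{K}\Big)\right\}\le\mathbb C(K)\le C(P_K). \tag{3}$$

In part 3, if also $\sigma^2\le a^2P_K$, then the bounds meet:

$$\mathbb C(K)=\frac12\log\left(1+\frac{(K-1)\Omega-a^2\Lambda}{(K-1-a^2)\Lambda}\right). \tag{4}$$

The proof is given in Appendices A and B. For $\Lambda>\Omega$, the theorem has the following consequences.

- If $a\neq0$ and $(1+a^2)\Lambda/\Omega$ is not an integer, the smallest useful relay alphabet has size $\lceil(1+a^2)\Lambda/\Omega\rceil$, whatever the value of $\sigma^2$.
- If $a\ne0$, then $C(\Omega)-\mathbb C(K)=\Theta(1/K)$ for every $\sigma^2$. So the zero-or-random-capacity dichotomy of the Gaussian AVC fails. In the range of (4), each additional relay index strictly increases the capacity.
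- Shielding the relay from the jammer is harmful. If $K\Omega>\Lambda$, then $\liminf_{a\to0,\,a\ne0}\mathbb C(K)\ge C(\Omega-\Lambda/K)>0$, whereas $\mathbb C(K)=0$ at $a=0$.

For example, let $\Omega=0.8$, $\Lambda=1$, $a=1/2$ and $\sigma^2\le0.18$. The capacities in bits are as follows.

| $K$ | 1 | 2 | 3 | 4 | $K\to\infty$ |
|---|---|---|---|---|---|
| $\mathbb C(K)$ | 0 | 0.397 | 0.412 | 0.417 | 0.424 |

The theorem does not settle the equality case $K\Omega=(1+a^2)\Lambda$, or the case $\Lambda=\Omega$ with $2\le K\le1+a^2$. For $\sigma^2>a^2P_K$, we have only the bounds (3).

## IV. Discrete Primitive Relay Channels

### A. Channel Description

Let $W(y,y_1|x,s)$ be a memoryless channel with finite alphabets and no input or state constraints. Denote its marginals by $W_Y$ and $W_1$. For $q\in\mathcal P(\mathcal S)$, write $W_Y(x,q)=\sum_s q(s)W_Y(\cdot|x,s)$, and define $W_1(x,q)$ likewise.

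The direct link is *state-observable* if $q\mapsto W_Y(x,q)$ is injective for every $x$. This holds, for instance, for $Y=X+S$. The relay is *noisy* if $W(y,y_1|x,s)>0$ for all $y_1$ whenever $W_Y(y|x,s)>0$.

A *symmetrizer* of the direct link is a map $J:\mathcal X\to\mathcal P(\mathcal S)$ such that

$$W_Y(x,J(x'))=W_Y(x',J(x))\quad\text{for all }x,x'.$$

Let $\mathcal J$ be the set of symmetrizers. When the jammer uses $J\in\mathcal J$ to counterfeit $x'$, the relay's output distribution is

$$V_J(x,x')=W_1(x,J(x')).$$

We call $V_J$ *degenerate* if it is symmetric in $(x,x')$, or does not depend on $x$, or does not depend on $x'$. Whether some $V_J$ is degenerate can be decided by three linear programs.

### B. Coding

Codes and $\mathbb C(K)$ are defined as in Section II, with a single input and with all state sequences admissible. Let

$$C^\star=\max_{p(x)}\min_{q(s)}I_q(X;Y)$$

be the random code capacity of the direct link. Fano's inequality gives $\mathbb C(K)\le C^\star$.

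## V. Main Results – Discrete Channels

**Theorem 2.** Suppose that $C^\star>0$.

1. If the direct link is state-observable and no $V_J$, $J\in\mathcal J$, is degenerate, then $\mathbb C(K)=C^\star$ for some finite $K$. If in addition $|\mathcal J|=1$, then $\mathbb C(1)=0$ and $\mathbb C(2)=C^\star$.
2. If the relay is noisy and some $V_J$ is degenerate, then there is $b>0$ such that every code with $M$ messages and $K$ relay indices has error at least $\frac12(K^{-b}-1/M)$. In particular, $\mathbb C(K)=0$ for every $K$.
3. If the joint channel from $X$ to $(Y,Y_1)$ is non-symmetrizable, then there is $b'>0$ with the following property. For every $R<C^\star$ and every sufficiently large $K$, there are codes of rate $R$ and error at most $K^{-b'}$ for all sufficiently large $n$.

The proof is given in Appendix C. If the joint channel is symmetrizable, the error is at least $1/4$ even when the receiver sees $Y_1^n$ [7]. This completes the following classification.

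**Corollary 3.** Let the direct link be state-observable, let the relay be noisy, and fix $0<R<C^\star$. Let $B(\varepsilon)$ be the least value of $\log K$ for which rate $R$ and error $\varepsilon$ are attainable for all large $n$. As $\varepsilon\to0$:

1. $B(\varepsilon)=O(1)$ if no $V_J$ is degenerate.
2. $B(\varepsilon)=\Theta(\log(1/\varepsilon))$ if some $V_J$ is degenerate and the joint channel is non-symmetrizable.
3. $B(\varepsilon)=\infty$ for $\varepsilon<1/4$ if the joint channel is symmetrizable.

**Example 1.** Let $X,S\in\{0,1\}$, $Y=X+S$ and $Y_1=X(1-S)$, as in [1, Example 1]. Here $C^\star=1/2$, and the only symmetrizer sets $S=x'$. Hence $V_J(x,x')$ is the point mass at $x(1-x')$, which is not degenerate. By Theorem 2, $\mathbb C(1)=0$ and $\mathbb C(2)=1/2$.

The same holds for $Y_1=X(1-S)\oplus Z$, where $Z$ is independent Bernoulli noise with parameter in $(0,1/2)$. In contrast, the unjammed relay $Y_1=X\oplus Z$ needs $\Theta(\log(1/\varepsilon))$ bits. Yet it is the unjammed relay that satisfies the non-symmetrizability condition on the sender–relay link used in [1].

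## Appendix A. Proof of Theorem 1: Achievability

For $\mathbf e\ne\mathbf 0$, define the *amplitude* of $\mathbf e$ in $\mathbf r$ by

$$A_{\mathbf e}(\mathbf r)=\langle\mathbf r,\mathbf e\rangle/\|\mathbf e\|^2.$$

Put $\eta=n^{-1/4}$. Two vectors are *nearly orthogonal* if $|\langle\mathbf e,\mathbf e'\rangle|\le\eta\|\mathbf e\|\|\mathbf e'\|$. In this appendix, $c$ denotes positive constants that do not depend on $n$.

### A. Codebook

The next lemma is in the spirit of [6, Lemma 1], and its martingale step follows [7]. We need a version with a bounded list and with control of the relay's noise.

**Lemma 4.** Let $\bar\nu\ge P>0$ and $0<R<-\frac12\log\big(1-P/(\Lambda+\bar\nu)\big)$. For every sufficiently small $\delta>0$ there is $L$ such that, for all large $n$, there are vectors $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$ of squared norm $nP$ with the following properties. Here $A_j=A_{\mathbf x_j}$, $\|\mathbf s\|^2\le n\Lambda$, and the $o(1)$ terms are uniform in $\mathbf s$ and $\mathbf v$.

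1. If $\|\mathbf r\|^2\le n(\Lambda+\bar\nu+\delta)$, then at most $L$ indices $j$ have $A_j(\mathbf r)>1-4\delta$.
2. For every $\mathbf v$, all but an $o(1)$ fraction of the codewords are nearly orthogonal to $\mathbf v$.
3. For all but an $o(1)$ fraction of $m$, no $j\ne m$ has both $A_j(\mathbf s)\le1-4\delta$ and $A_j(\mathbf s+\mathbf x_m)>1-\delta$.
4. If $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\nu I)$ with $0<\nu\le\bar\nu$, then with probability $1-o(1)$, no $j$ has both $A_j(\mathbf s)\le1-4\delta$ and $A_j(\mathbf s+\boldsymbol\zeta)>1-\delta$.

*Proof.* Draw the codewords independently and uniformly from the sphere. We use two standard facts [20].

- A spherical cap with cosine $\rho\in(0,1)$ has measure $2^{\frac n2\log(1-\rho^2)+o(n)}$.
- Let $\mathbf V$ be uniform on the codeword sphere or distributed as $\boldsymbol\zeta$. A function of $\mathbf V$ with Lipschitz constant $O(n^{-1/2})$ deviates from its median by more than $t$ with probability at most $2e^{-cnt^2}$.

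*Part 1.* Fix $\mathbf r$ in the given ball. For small $\delta$, the rate condition and the cap bound give $M\Pr(A_1(\mathbf r)>1-5\delta)\le2^{-cn}$. Hence $L+1$ codewords exceed $1-5\delta$ with probability at most $2^{-cn(L+1)}$. The ball has a $\delta\sqrt{nP}$-net of size $2^{O(n)}$, and passing to the net changes amplitudes by at most $\delta$. For a large constant $L$, part 1 therefore holds with probability tending to one.

*Part 2.* For fixed $\mathbf v\neq\mathbf 0$, the absolute cosine between $\mathbf x_m$ and $\mathbf v$ exceeds $\eta/2$ with probability at most $2e^{-c\sqrt n}$. By Hoeffding's inequality, the fraction of such codewords is at most $2/n$, except with probability $e^{-cM/n^2}$. Take a union bound over an $\eta/2$-net of the unit sphere, which has size $2^{O(n\log n)}$.

*Part 4.* We prove a stronger claim. For any fixed collection of codewords satisfying part 1, and for either choice of $\mathbf V$,

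$$\Pr\big(\exists j:\ A_j(\mathbf s)\le1-3\delta,\ A_j(\mathbf s+\mathbf V)>1-2\delta\big)\le1/n \tag{5}$$

for all large $n$, uniformly in the collection and in $\mathbf s$.

The event for a single $j$ requires $A_j(\mathbf V)>\delta$, so its probability is at most $2e^{-cn}$. Suppose that (5) fails, and put $p_0=1/(2n(L+1))$. Add indices to a group until the union of their events first has probability at least $p_0$. That probability is then at most $2p_0$. Repeating this with the unused indices produces $L+1$ disjoint groups, each with probability at least $p_0$.

For each group, $\max_j A_j(\mathbf s+\mathbf V)$ is $(nP)^{-1/2}$-Lipschitz in $\mathbf V$ and exceeds $1-2\delta$ with probability at least $p_0$. By concentration, it exceeds $1-4\delta$ with probability $1-o(1)$. Also, $\|\mathbf s+\mathbf V\|^2\le n(\Lambda+\bar\nu+\delta)$ with probability $1-o(1)$. Some value of $\mathbf V$ thus contradicts part 1. This proves (5), and with it part 4.

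*Part 3.* Fix $\mathbf s$. Let $Z_m$ indicate that $\mathbf x_1,\dots,\mathbf x_{m-1}$ satisfy part 1 and that the event in (5) occurs for some $j<m$, with $\mathbf V=\mathbf x_m$. Then $\mathbb E[Z_m|\mathbf x_1,\dots,\mathbf x_{m-1}]\le1/n$. Azuma's inequality gives $\sum_mZ_m\le2M/n$, except with probability $e^{-M/(2n^2)}$. Reversing the order of the codewords handles $j>m$. A union bound over a $\delta\sqrt{nP}$-net of states gives part 3 whenever part 1 holds. ∎

### B. Coding Scheme

Assume $a\ne0$ and $K\Omega>(1+a^2)\Lambda$, so that $K>1+a^2$. Direct calculation gives $P_K>\Lambda/K$. The function $P\mapsto P+(K-1)(\Omega-P)/a^2$ is strictly decreasing and equals $\Lambda$ at $P_K$. Put $\nu=\sigma^2/a^2$.

We use two choices of parameters, one for each lower bound in (3).

- **Scheme I.** Take $P$ slightly below $P_K$, $Q=P$, $T=(\Omega-P)/a^2$ and $\bar\nu=\max\{P,\nu\}$.
- **Scheme II.** Take $Q=T$ slightly above $\Lambda/K$, $P=\Omega-(1+a^2)Q$ and $\bar\nu=P$.

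The rates allowed by Lemma 4 approach the two terms on the left of (3). In both schemes, for small $\delta$,

$$(1-\delta)^2\big(Q+(K-1)\min\{Q,T\}\big)>\Lambda. \tag{6}$$

*Codebook Construction:* Use $n$ coordinates for the codewords of Lemma 4, and $2N$ further coordinates for pulses, where $N=\lfloor n^{2/3}\rfloor$. The extra coordinates do not affect the limiting rate. All our conditions are strict, so after increasing $\Lambda$ slightly we may assume $\|\mathbf s\|^2\le n\Lambda$.

For $i\in[1:N]$, let $\mathbf w_i$ and $\mathbf u_i$ be pulses of energies $nT$ and $nQ$, each occupying its own coordinate. Give both the *tag* $i$. Give $\mathbf x_m$ the tag $h(m)=1+(m\bmod N)$. The tag of a vector $\mathbf e$ is denoted by $t(\mathbf e)$.

The *relay atoms* are the $\mathbf w_i$. The *receiver atoms* are the codewords in Scheme I, and the $\mathbf u_i$ in Scheme II. Thus every receiver atom has energy $nQ$.

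*Encoding:* Send $\mathbf x''=a\mathbf w_{h(m)}$. Send $\mathbf x'=\mathbf x_m$ in Scheme I, and $\mathbf x'=\mathbf x_m+\mathbf u_{h(m)}$ in Scheme II. The total energy is $n\Omega$.

*Checksum:* For any vector $\mathbf r$, and with $\mathbf e$ ranging over all atoms, define

$$\gamma_{\mathbf e}(\mathbf r)=\min\Big\{1,\frac{[A_{\mathbf e}(\mathbf r)-1+\delta]_+}{\delta}\Big\},\qquad \theta(\mathbf r)=\frac14+\operatorname{dist}\Big(\sum_{\mathbf e}\gamma_{\mathbf e}(\mathbf r)\frac{t(\mathbf e)}N,\ \mathbb Z\Big).$$

Note that $\theta\in[1/4,3/4]$. Let $D(\mathbf r)$ be the set of atoms with $\gamma_{\mathbf e}(\mathbf r)>\theta(\mathbf r)$. Let $I(\mathbf r)$ consist of the members of $D(\mathbf r)$ that are nearly orthogonal to all its other members. Rank the distinct tags occurring in $I(\mathbf r)$ as $1,2,\dots$ in increasing order. Define $\chi(\mathbf r)$ as the sum of the ranks of the tags of the *relay* atoms in $I(\mathbf r)$.

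The rank sum is the Graham–Sloane checksum for constant weight codes [16]. Rounding at a randomly shifted threshold is also a standard device. Here the shift comes from the tag of the true message, which both terminals sense and the jammer does not know.

*Relay Encoding:* Send $\ell=\chi(\mathbf y_1/a)\bmod K$.

*Decoding:* If $I(\mathbf y)$ contains exactly one receiver atom, select it. Otherwise, select the unique receiver atom in $I(\mathbf y)$ whose tag has rank congruent to $\ell-\chi(\mathbf y)$ modulo $K$.

In Scheme I, the selected atom is the decoded codeword. In Scheme II, output the unique $j$ that has the selected tag and satisfies $A_j(\mathbf y)>1-\delta$. Declare an error if a required object is missing or not unique.

*Analysis of Probability of Error:* Fix $\mathbf s$ and let $m$ be uniform. Write $\mathbf w=\mathbf w_{h(m)}$, and let $\mathbf u$ be the transmitted receiver atom. The relay works with

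$$\mathbf r=\mathbf y_1/a=\mathbf w+\mathbf s+\boldsymbol\zeta,\qquad\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\nu I).$$

Let $\mathcal H$ be the set of all codewords and pulses whose amplitude in $\mathbf s$ exceeds $1-4\delta$. It depends only on $\mathbf s$. Its size is bounded by a constant, by part 1 of Lemma 4 and the orthogonality of the pulses.

The following events hold together with probability $1-o(1)$, uniformly in $\mathbf s$.

- **(E1)** No member of $\mathcal H$ has tag $h(m)$. Indeed, each tag has probability at most $2/N$.
- **(E2)** $\mathbf x_m$ is nearly orthogonal to $\mathbf s$ and to all members of $\mathcal H$. This is part 2 of Lemma 4.
- **(E3)** Both pulses with tag $h(m)$ have absolute amplitude at most $\eta$ in $\mathbf s$. Only $O(\eta^{-2})=o(N)$ pulses violate this.
- **(E4)** All pulses and all members of $\mathcal H$ have absolute amplitude at most $\eta$ in $\boldsymbol\zeta$. This follows from the Gaussian tail bound.
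- **(E5)** No codeword outside $\mathcal H\cup\{\mathbf x_m\}$ has amplitude above $1-\delta$ in $\mathbf y$. In Scheme I, no codeword outside $\mathcal H$ has amplitude above $1-\delta$ in $\mathbf r$. These are parts 3 and 4 of Lemma 4.

On these events, every atom $\mathbf e\in\mathcal H$ satisfies

$$\gamma_{\mathbf e}(\mathbf y)=\gamma_{\mathbf e}(\mathbf s)+O(\eta),\qquad\gamma_{\mathbf e}(\mathbf r)=\gamma_{\mathbf e}(\mathbf s)+O(\eta).$$

Outside $\mathcal H$, the only nonzero values are $\gamma_{\mathbf u}(\mathbf y)=1-O(\eta)$ and $\gamma_{\mathbf w}(\mathbf r)=1-O(\eta)$. The atoms $\mathbf u$ and $\mathbf w$ have the same tag. Therefore both $\theta(\mathbf y)$ and $\theta(\mathbf r)$ are within $O(\eta)$ of

$$\theta_0=\tfrac14+\operatorname{dist}\big(\beta(\mathbf s)+h(m)/N,\ \mathbb Z\big),$$

where $\beta(\mathbf s)=\sum_{\mathbf e}\gamma_{\mathbf e}(\mathbf s)t(\mathbf e)/N$.

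Since $h(m)$ is nearly uniform, $\theta_0$ lies within $\sqrt\eta$ of one of the boundedly many numbers $\gamma_{\mathbf e}(\mathbf s)$, $\mathbf e\in\mathcal H$, with probability $O(\sqrt\eta+1/N)$. Exclude this event as well. Then

$$D(\mathbf y)=D_0\cup\{\mathbf u\},\qquad D(\mathbf r)=D_0\cup\{\mathbf w\}$$

for one and the same set $D_0\subseteq\mathcal H$. Both $\mathbf u$ and $\mathbf w$ are nearly orthogonal to all of $D_0$. Hence

$$I(\mathbf y)=I_0\cup\{\mathbf u\},\qquad I(\mathbf r)=I_0\cup\{\mathbf w\}$$

for a common set $I_0$. These two sets have the same tags, so

$$\chi(\mathbf r)-\chi(\mathbf y)=\text{the rank of }h(m). \tag{7}$$

If $I_0$ contains no receiver atom, the decoder selects $\mathbf u$. Suppose that it contains one. Put $E=\sum_{\mathbf e\in I_0}\|\mathbf e\|^2$ and $\mathbf v=\sum_{\mathbf e\in I_0}\mathbf e$. Then $\langle\mathbf s,\mathbf v\rangle\ge(1-\delta)E$ and $\|\mathbf v\|^2\le(1+O(\eta))E$. By Cauchy–Schwarz,

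$$(1-\delta)^2E\le(1+O(\eta))\,n\Lambda.$$

If $|I_0|\ge K$, then $E\ge n(Q+(K-1)\min\{Q,T\})$, contradicting (6). Thus $I(\mathbf y)$ has at most $K$ tags, and (7) modulo $K$ identifies $h(m)$. By (E1), the decoder again selects $\mathbf u$.

This finishes Scheme I. In Scheme II, $A_m(\mathbf y)=1+O(\eta)$ by (E2). By (E5), any other codeword with amplitude above $1-\delta$ in $\mathbf y$ lies in $\mathcal H$, and by (E1) it has a different tag. So the decoder outputs $m$. ∎

## Appendix B. Proof of Theorem 1: Converse

We first show that every codebook has a large part that is almost uncorrelated after centering.

**Lemma 5.** For all $\rho,\xi>0$ there is $c_0>0$ with the following property. Every finite family of vectors of norm at most $\rho$, in any dimension, has a subfamily of relative size at least $c_0$ whose covariance matrix has operator norm at most $\xi$.

*Proof.* Let $\mathcal M_0$ index the family. For nonempty $\mathcal M\subseteq\mathcal M_0$, let $\tau(\mathcal M)$ be the trace of the covariance under the uniform distribution on $\mathcal M$. Choose $\mathcal M$ to minimize

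$$\tau(\mathcal M)+\lambda\ln(|\mathcal M_0|/|\mathcal M|).$$

Comparison with $\mathcal M_0$ gives $|\mathcal M|\ge e^{-\rho^2/\lambda}|\mathcal M_0|$.

Fix a unit vector. Partition $\mathcal M$ according to which of $k$ equal subintervals of $[-\rho,\rho]$ contains the projection onto that vector. A cell $\mathcal M_i$ of relative size $p_i>0$ satisfies $\tau(\mathcal M)-\tau(\mathcal M_i)\le\lambda\ln(1/p_i)$, by minimality. Averaging over the cells shows that the total variance of the cell means is at most $\lambda\ln k$. Within each cell, the projection has variance at most $\rho^2/k^2$. So its variance on $\mathcal M$ is at most $\lambda\ln k+\rho^2/k^2$. Choose $k$ large and then $\lambda$ small. ∎

### A. Parts 2 and 3

Let $a\neq0$, and let $R>0$ be achievable by codes with errors $\varepsilon_n\to0$. We claim that some $P,T\ge0$ satisfy

$$P+a^2T\le\Omega,\qquad R\le C(P),\qquad KP\ge\Lambda,\qquad P+(K-1)T\ge\Lambda. \tag{8}$$

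Write $\mathbf x_m=\mathbf f'(m)$ and $\mathbf w_m=\mathbf f''(m)/a$. Fix $\delta>0$, and group the messages by the interval of length $\delta$ that contains $\|\mathbf x_m\|^2/n$. Along a subsequence of blocklengths, one group contains a fixed positive fraction of the messages and satisfies

$$\|\mathbf x_m\|^2\le nP,\qquad\|\mathbf w_m\|^2\le nT,\qquad P+a^2T\le\Omega+\delta,$$

with $P,T$ independent of $n$.

On any fixed positive fraction of the messages, the average error is $O(\varepsilon_n)$ for every admissible state. Use this group against i.i.d. Gaussian jamming with variance just below $\Lambda$. The relay supplies at most $\log K$ bits, so Fano's inequality gives $R\le C(P)$.

Apply Lemma 5 to the vectors $(\mathbf x_m,\mathbf w_m)/\sqrt n$ in the group, and call the resulting message set $\mathcal M$. Draw $m_0,\dots,m_K$ independently and uniformly from $\mathcal M$. Let $\boldsymbol\mu',\boldsymbol\mu''$ be the means of $\mathbf x_m,\mathbf w_m$ on $\mathcal M$, and put

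$$\bar{\mathbf x}_i=\mathbf x_{m_i}-\boldsymbol\mu',\qquad\bar{\mathbf w}_i=\mathbf w_{m_i}-\boldsymbol\mu''.$$

Every inner product of two of these centered vectors with different indices has second moment $O(\xi)n^2$. So do $\langle\bar{\mathbf x}_i,\boldsymbol\mu'\rangle$ and $\langle\bar{\mathbf w}_i,\boldsymbol\mu''\rangle$. Moreover, $\|\bar{\mathbf x}_i\|^2\le nP+2|\langle\bar{\mathbf x}_i,\boldsymbol\mu'\rangle|$, and similarly for $\bar{\mathbf w}_i$.

By Chebyshev's inequality, for large $n$ the following event $\mathcal G$ has probability at least $1/2$:

- the messages $m_0,\dots,m_K$ are distinct;
- all the inner products above are $O(\sqrt\xi)n$ in absolute value;
- $\|\bar{\mathbf x}_i\|^2\le n(P+O(\sqrt\xi))$ and $\|\bar{\mathbf w}_i\|^2\le n(T+O(\sqrt\xi))$ for all $i$.

We now run several transmissions on one probability space, with the same noise $\mathbf Z$ in all of them. In each, the transmitted message is uniform on $\mathcal M$ and independent of the state and the noise. Hence each has probability $O(\varepsilon_n)$ of an error with an admissible state.

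*Suppose that $KP<\Lambda$.* We use the list decoding attack of [13], [14]. In transmission $i\in\{0,\dots,K\}$, the message is $m_i$ and the state is $\sum_{k\ne i}\bar{\mathbf x}_k$. For small $\xi$, all these states are admissible on $\mathcal G$.

The receiver sees $\boldsymbol\mu'+\sum_k\bar{\mathbf x}_k$ in all $K+1$ transmissions. Two of them have the same relay index, so on $\mathcal G$ one of the two is decoded incorrectly. This gives $1/2\le O(\varepsilon_n)$, a contradiction.

*Suppose that $P+(K-1)T<\Lambda$.* For $i\ne j$, transmission $(i,j)$ has message $m_i$ and state

$$\mathbf s_{ij}=\bar{\mathbf x}_j+\sum_{k\ne i,j}\bar{\mathbf w}_k.$$

This state consists of one counterfeit and $K-1$ decoys. For small $\xi$, all the $\mathbf s_{ij}$ are admissible on $\mathcal G$. The outputs are

$$\mathbf y=\boldsymbol\mu'+\bar{\mathbf x}_i+\bar{\mathbf x}_j+\sum_{k\ne i,j}\bar{\mathbf w}_k,\qquad \mathbf y_1=a\Big(\boldsymbol\mu''+\bar{\mathbf x}_j+\sum_{k\ne j}\bar{\mathbf w}_k\Big)+\mathbf Z.$$

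The first is symmetric in $i,j$, and the second depends only on $j$. Among the $K+1$ values of $j$, two give the same relay index, say $j$ and $j'$. The decoder then has identical inputs in transmissions $(j,j')$ and $(j',j)$, so on $\mathcal G$ it errs in one of them. Again $1/2\le O(\varepsilon_n)$, a contradiction.

Letting $\delta\to0$ and taking a limit point of $(P,T)$ proves (8).

If $K\le1+a^2$, then (8) gives $\Lambda\le P+a^2T\le\Omega$, which is excluded in both parts 2 and 3. If $K>1+a^2$, eliminating $T$ from (8) gives

$$\Lambda/K\le P\le P_K.$$

This implies $K\Omega\ge(1+a^2)\Lambda$ and $R\le C(P_K)$. Part 2 and the upper bound in (3) follow. ∎

### B. Part 1

Let $a=0$, and draw $m_0,\dots,m_K$ independently from the whole message set. Transmission $(i,j)$ has message $m_i$ and state $\mathbf f'(m_j)$, which is admissible because $\Lambda\ge\Omega$.

With common noise, the relay index depends only on $i$, while $\mathbf y$ is symmetric in $i,j$. As above, one of the $K(K+1)$ transmissions fails whenever the messages are distinct. At any positive rate, the error is therefore at least $(1-o(1))/(K(K+1))$. ∎

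## Appendix C. Proof of Theorem 2

### A. Reduction to Sending a Tag

We use the following result [12], [13]. If $C^\star>0$, there is a finite $L$ such that every rate below $C^\star$ is achievable over $W_Y$ by deterministic codes with lists of size $L$, under average error.

**Lemma 6.** Suppose that a code of fixed length, with $K$ relay indices, conveys a uniform tag in $[1:N]$ with error at most $\varepsilon'$. Then for every $0<R<C^\star$ there are codes of rate $R$, with $K$ relay indices, whose error is at most $2\varepsilon'+2L/N+o(1)$.

*Proof.* Take a list code of rate slightly above $R$, and give its messages independent uniform tags $h(m)$. Fix a state sequence. Let $Z_m$ be the probability, when $m$ is sent, that the list contains some $j<m$ with $h(j)=h(m)$. Then $\mathbb E[Z_m|h(1),\dots,h(m-1)]\le L/N$.

By Azuma's inequality, the average of the $Z_m$ is at most $L/N+1/n$, except with doubly exponentially small probability. The same holds for $j>m$. Hence one map $h$ satisfies both bounds for all $|\mathcal S|^n$ state sequences, and assigns each tag to at most a $2/N$ fraction of the messages.

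Send $h(m)$ in a prefix using the given code, and then send $m$ using the list code. The receiver selects the list entry with the decoded tag. ∎

### B. Part 1

If $\mathcal J$ is empty, $K=1$ suffices [7]. Otherwise $\mathbb C(1)=0$ [7]. By Lemma 6, it is enough to convey a tag with $N$ arbitrarily large and $\varepsilon'$ arbitrarily small, using a value of $K$ that depends only on the channel.

*Preliminaries:* Let $\omega$ be uniform on $\mathcal X^N$. For a vector-valued function $F(\omega)$, put $\|F\|^2=\mathbb E|F(\omega)|^2$ and $F_I=\mathbb E[F|\omega_I]$. We regard $F_{kl}$ as a table on $\mathcal X^2$, with arguments in the order $(\omega_k,\omega_l)$.

The Efron–Stein decomposition [21, Ch. 8] writes $F=\sum_SF^{=S}$, with orthogonal terms and $F_I=\sum_{S\subseteq I}F^{=S}$. Set

$$\operatorname{Inf}^d_i(F)=\sum_{S\ni i,\ |S|\le d}\|F^{=S}\|^2.$$

For pmf-valued $F$, it follows that

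$$\sum_i\operatorname{Inf}_i^d(F)\le d,\qquad\|F_I-F_{I\setminus\{i\}}\|^2\le\operatorname{Inf}^d_i(F)\quad\text{for }|I|\le d. \tag{9}$$

Since $\mathcal J$ is compact and no $V_J$ is degenerate, there is $c>0$ such that every $V_J$ is at distance at least $c$ from its transpose and from every function of one argument.

Below, $\eta>0$ is a small constant. The symbol $\approx$ denotes an error that tends to zero with $\eta$, uniformly in $N$, in the state, and in all indices. For functions of at most four coordinates, the $L^2$ norm and the maximum norm are equivalent, with constants independent of $N$.

*Encoding:* Assign $n_0$ channel uses to each $\omega\in\mathcal X^N$. To send tag $i$, transmit $\omega_i$ in the uses assigned to $\omega$.

Let $q(\omega)$, $\hat G(\omega)$ and $\hat F(\omega)$ be the empirical distributions of the state, the receiver's output and the relay's output in those uses. For large $n_0$, with probability at least $1-\varepsilon'/2$,

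$$|\hat G(\omega)-W_Y(\omega_i,q(\omega))|\le\eta,\qquad|\hat F(\omega)-W_1(\omega_i,q(\omega))|\le\eta\qquad\text{for all }\omega.$$

By (9), $\operatorname{Inf}_i^4(q)\le\eta^2$ for all but $4/\eta^2$ tags $i$. Take $N\ge8/(\eta^2\varepsilon')$. Then both properties hold with probability at least $1-\varepsilon'$. Assume from now on that they do.

*Plausible Tags:* The receiver calls $j$ *plausible* if some $q^j:\mathcal X^N\to\mathcal P(\mathcal S)$ satisfies

$$\operatorname{Inf}_j^4(q^j)\le\eta^2,\qquad\max_\omega|\hat G(\omega)-W_Y(\omega_j,q^j(\omega))|\le\eta.$$

It fixes one such $q^j$ and predicts the relay's observation by $F^j(\omega)=W_1(\omega_j,q^j(\omega))$. The true tag $i$ is plausible. State-observability gives $q^i\approx q$ pointwise, and hence $F^i\approx\hat F$.

Let $j\ne i$ also be plausible, and let $I\supseteq\{i,j\}$ with $|I|\le4$. Write $\omega_i=x$ and $\omega_j=x'$, and let $u$ denote the other coordinates in $I$. Put $\alpha(x',u)=q^i_{I\setminus\{i\}}$ and $\beta(x,u)=q^j_{I\setminus\{j\}}$. By (9),

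$$W_Y(x,\alpha(x',u))\approx\hat G_I\approx W_Y(x',\beta(x,u)).$$

Setting $x=x'$ and using state-observability gives $\alpha\approx\beta$. Thus $\alpha(\cdot,u)$ approximately symmetrizes $W_Y$. By compactness, $\alpha(\cdot,u)\approx J_u$ for some $J_u\in\mathcal J$. Consequently,

$$F^i_I\approx V_{J_u}(\omega_i,\omega_j),\qquad F^j_I\approx V_{J_u}(\omega_j,\omega_i). \tag{10}$$

*A Unique Symmetrizer:* Suppose $\mathcal J=\{J\}$. The relay looks for a unique ordered pair $k\neq l$ with $\|\hat F_{kl}-V_J\|<c/2$, and sends the indicator of $k<l$. If there is no unique pair, it sends $0$.

Suppose that some $j\ne i$ is plausible. Applying (10) with $I=\{i,j,k,l\}$ gives

$$\hat F_{kl}\approx\mathbb E[V_J(\omega_i,\omega_j)\,|\,\omega_k,\omega_l].$$

The right side is $V_J$ for $(k,l)=(i,j)$, and is its transpose for $(k,l)=(j,i)$. For every other pair, it depends on at most one argument. So for small $\eta$, the relay finds exactly the pair $(i,j)$. In particular, $j$ is unique.

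The receiver therefore has either one plausible tag or two. In the second case, the relay's bit says whether the true tag is the smaller one. Hence $K=2$ suffices.

*The General Case:* Define

$$v_k(F)=\max_{l\ne k}\|F_{kl}-F_l\|.$$

By (9), $\sum_kv_k(\hat F)^2\le2$. So at most $L_1=\lfloor32/c^2\rfloor$ tags have $v_k(\hat F)\ge c/4$.

Divide $[c/4,c/2)$ into $L_1+1$ equal half-open intervals. The relay picks one that contains no $v_k(\hat F)$, and lets $\theta$ be its midpoint. Put $U=\{k:v_k(\hat F)>\theta\}$. The relay sends $\theta$, $|U|$, and the tables $\hat F_{kl}$ for distinct $k,l\in U$, each quantized to within $c/8$. The tables are indexed by the *ranks* of $k,l$ in $U$, and the tags themselves are not sent. The number of possible relay messages thus depends only on the channel.

For each plausible $j$, the receiver forms $U^j=\{k:v_k(F^j)>\theta\}$. It accepts $j$ if $|U^j|=|U|$ and the tables of $F^j$ on $U^j$, indexed by rank, are within $c/4$ of those received. For small $\eta$, the gap around $\theta$ gives $U^i=U$, so the true tag is accepted.

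Let $j\ne i$ be plausible, and let $\pi$ be the transposition of $i$ and $j$. By (10) with $I=\{i,j\}$, both $i$ and $j$ belong to $U$. By (10) with $I=\{i,j,k,l\}$,

$$F^j_{kl}\approx F^i_{\pi(k)\pi(l)}\quad\text{for all }k\ne l.$$

Hence $v_k(F^j)\approx v_{\pi(k)}(\hat F)$, and the gap gives $U^j=\pi(U)=U$. In particular, the ranks agree. But $\hat F_{ij}\approx V_J$ for some $J\in\mathcal J$, while $F^j_{ij}$ is approximately its transpose. These two tables are at distance at least $c/2$ for small $\eta$. Since the quantization error is at most $c/8$, the tag $j$ is rejected. ∎

### C. Part 2

As in zero-rate hypothesis testing [17], full support prevents a short message from exploiting the correlation between the two outputs. We quantify this by reverse hypercontractivity.

We use [18, Corollary 1.11]. On any finite probability space, the operator $T_\alpha f=(1-\alpha)f+\alpha\mathbb Ef$ satisfies $\|T_\alpha f\|_{p'}\ge\|f\|_p$ for positive $f$, whenever $p'<p<1$ and $1-\alpha\le(1-p)/(1-p')$.

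Suppose that a pair $(B,B')$ has a joint pmf at least $\alpha$ times the product of its marginals, with $0<\alpha<1$. Its law is then a mixture of that product, with weight $\alpha$, and another coupling $(\tilde B,\tilde B')$ of the same marginals. Take $p=1-\sqrt{1-\alpha}$ and $p'=p/(p-1)$. The reverse Hölder inequality gives

$$\mathbb E f(B)g(B')=\mathbb E\,(T_\alpha f)(\tilde B)\,g(\tilde B')\ge\|T_\alpha f\|_{p'}\|g\|_p\ge\|f\|_p\|g\|_p. \tag{11}$$

The inequality between the two ends of (11) extends to nonnegative functions by continuity. It extends to sequences of independent such pairs by induction on the coordinates.

Since the relay is noisy, there is $\alpha\in(0,1)$ with $W(y_1|x,s,y)\ge\alpha$ whenever $W_Y(y|x,s)>0$. Let $V_J$ be degenerate. Draw independent uniform messages $m,m'$, and consider two transmissions. In the first, $m$ is sent and the states are drawn independently from $J(x_t(m'))$. In the second, the roles of $m$ and $m'$ are exchanged.

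Given $(m,m')$, the receiver's output has the same law in both transmissions. Couple them so that this output is the same, and so that the relay's outputs $B^n,B'^n$ are conditionally independent given it. Given $(m,m')$, the pairs $(B_t,B'_t)$ are then independent over $t$, and

$$\Pr(B_t=y_1,\,B_t'=y_1')\ge\alpha\Pr(B_t=y_1)\ge\alpha\Pr(B_t=y_1)\Pr(B'_t=y_1').$$

Let $\mu_{mm'}$ be the law of the relay index in the first transmission. Applying (11) to indicator functions gives

$$\Pr\big(f_1(B^n)=f_1(B'^n)\,\big|\,m,m'\big)\ge\sum_{\ell=1}^K\big(\mu_{mm'}(\ell)\,\mu_{m'm}(\ell)\big)^{1/p}.$$

By degeneracy, either $\mu_{mm'}=\mu_{m'm}$, or $\mu_{mm'}$ depends on just one of its two indices. In each case, Cauchy–Schwarz gives

$$\mathbb E\sum_\ell\mu_{mm'}(\ell)\,\mu_{m'm}(\ell)\ge1/K.$$

By Jensen's inequality, the two relay indices agree with probability at least $K^{1-2/p}$. When they agree and $m\ne m'$, one of the transmissions fails. The error $\varepsilon$ of the code therefore satisfies $2\varepsilon\ge K^{-b}-1/M$, with $b=2/p-1$. ∎

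### D. Part 3

A non-symmetrizable AVC has deterministic codes of positive rate with exponentially small average error [7]. Apply this to the joint channel. For some $c>0$ and all large $k$, there is a code of length $k$ with $N=\lceil2^{ck}\rceil$ tags and error at most $2^{-ck}$.

If $K\ge|\mathcal Y_1|^k$, the relay can forward its $k$ observations unchanged. Lemma 6 then gives error at most $(2+2L)2^{-ck}+o(1)$. Taking $k=\lfloor\log K/\log(|\mathcal Y_1|+1)\rfloor$ proves the claim. ∎

## References

[1] U. Pereg and Y. Steinberg, "The arbitrarily varying Gaussian relay channel with sender frequency division," arXiv:1805.12595, 2018.

[2] U. Pereg and Y. Steinberg, "The arbitrarily varying relay channel," *Entropy*, vol. 21, no. 5, art. 516, 2019.

[3] Y.-H. Kim, "Coding techniques for primitive relay channels," *Proc. Allerton Conf.*, 2007.

[4] A. El Gamal and S. Zahedi, "Capacity of a class of relay channels with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

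[5] B. Hughes and P. Narayan, "Gaussian arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[6] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[7] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[8] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.

[9] M. Wiese and H. Boche, "The arbitrarily varying multiple-access channel with conferencing encoders," arXiv:1105.0319, 2011.

[10] M. Langberg and M. Effros, "On the capacity advantage of a single bit," arXiv:1607.07024, 2016.

[11] P. Noorzad, M. Langberg and M. Effros, "Negligible cooperation: Contrasting the maximal- and average-error cases," arXiv:1911.10449, 2019.

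[12] V. Blinovsky, P. Narayan and M. Pinsker, "Capacity of the arbitrarily varying channel under list decoding," *Probl. Inf. Transm.*, vol. 31, 1995.

[13] B. Hughes, "The smallest list for the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[14] F. Hosseinigoki and O. Kosut, "List-decoding capacity of the Gaussian arbitrarily-varying channel," *Entropy*, vol. 21, 2019.

[15] M. Langberg, "Private codes or succinct random codes that are (almost) perfect," *Proc. IEEE FOCS*, 2004.

[16] R. L. Graham and N. J. A. Sloane, "Lower bounds for constant weight codes," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[17] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[18] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013; arXiv:1108.1210.

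[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[20] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
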